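# Large Populations Settle in the Gaussian Influencer's Game on Generic Resource Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the influencer's game, players choose positions in a trait space and divide a resource in proportion to their influence. When influence is narrow the players separate, and small groups have been observed to cycle. We ask whether enough competitors bring the game to rest, in the exact sense that nobody gains by moving anywhere. For the Gaussian kernel at a fixed reach, we show that they do on every compactly supported landscape satisfying an explicit regularity condition. For all sufficiently large player counts, such a game has a strict pure Nash equilibrium. Every pure equilibrium consists of point clusters located by a maximum-likelihood problem, and random better-reply learning converges to an equilibrium almost surely from every start. Regular landscapes contain an open dense set in every dimension. On the line, almost every finite landscape is regular at all reaches simultaneously. Landscapes with three resource points mark the limits of the result: the population required can be exponential in the inverse squared reach, and restricting positions to a grid can remove all pure equilibria for infinitely many player counts.

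## 1 Introduction

Firms, candidates and content creators who crowd into one market can respond to competition in two ways. They can adjust their position slightly, or they can leave their niche for another. A market has settled only when neither kind of move pays, and whether this happens is an old question in spatial competition. When each consumer goes to the nearest seller, pure equilibria can fail to exist for every large number of sellers [3]. They do exist for large populations when there are finitely many locations or targets [4,5]. In particular, Frongillo et al. [5] show that $2/p_0$ players suffice, where $p_0$ is the mass of the smallest target. When choice is probabilistic, every player competes for every consumer, and the classical results concern the profile in which all players coincide [6,7]. Softmax models of content creation need not have pure equilibria [8]. For large aggregative games with nonconvex payoffs there are general results on approximate equilibria [9], and the difficulty of obtaining exact ones is familiar from Cournot markets with small firms [10].

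The influencer's game of Lovett and Fu [1], since applied to the training of expert models [2], puts this question in a concrete form. Its theory locates the competitive reach at which the symmetric profile loses stability. Below that reach, the simulations in [1] show cycles for 3, 5 and 11 players, but a few tight clusters for 1,000 players. Those simulations use gradient ascent, which tests only small adjustments. They leave open whether a large population has any Nash equilibrium at all.

Here we show that it does for the Gaussian kernel on regular landscapes. We also describe all the equilibria and prove that a simple learning rule finds one. The obstacle is that clusters contain whole numbers of players. Rounding the ideal cluster sizes creates incentives to change niche, and near a tie these incentives can form a cycle. What breaks the cycle is that the clusters shift slightly whenever a player moves between them. When the shift is prevented by a grid, the existence theorem fails.

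## 2 Results

**Model.** Let $\mathbb D\subset\mathbb R^L$ be compact and convex with nonempty interior. A *landscape* is a probability measure $B$ on $\mathbb D$ that is not concentrated on a hyperplane. Each of $N$ players chooses $x_i\in\mathbb D$ and receives

$$u_i(\mathbf x)=\int\frac{f_{x_i}(b)}{\sum_j f_{x_j}(b)}\,dB(b),\qquad f_x(b)=e^{-|b-x|^2/2\sigma^2}.$$

The reach $\sigma$ is held fixed as $N$ grows.

**Niches.** For a probability measure $\mu$ on $\mathbb D$, put $p_\mu=\int f_x\,d\mu(x)$. Choose $\mu$ to maximize $\int\log p_\mu\,dB$, write $p=p_\mu$, and define

$$g_x=\frac{f_x}{p},\qquad D(x)=\int g_x\,dB .$$

Then $D\le1$, and $\mu$ is carried by the set $Z=\{D=1\}$ (Methods). We call the points of $Z$ *niches*. The measure $\mu$ is the nonparametric maximum-likelihood mixing distribution of statistics [11,12], which also solves a rate–distortion problem [13]. The link between proportional shares and a logarithmic objective goes back to Eisenberg and Gale [14].

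Write $w_z=\mu(\{z\})$. A niche is *occupied* if $w_z>0$ and *vacant* otherwise, and $Z_+$ is the set of occupied niches. Inner products are taken in $L^2(B)$, and $\nabla g_x$ is the gradient in the position $x$. We call $B$ *regular* at reach $\sigma$ if:

- **(R1)** $Q_z=-\nabla^2D(z)$ is positive definite at every niche.
- **(R2)** The functions $g_z$, $z\in Z$, are linearly independent in $L^2(B)$.
- **(R3)** For any two distinct niches $z,z'$, some $a\in Z_+$ has $\langle g_z-g_{z'},\nabla g_a\rangle\ne0$.

By (R1) the set $Z$ is finite, and by (R2) the maximizer $\mu$ is unique. Condition (R3) says that a player who changes niche pushes on at least one cluster. If there is a single niche, it is the resource mean. Condition (R1) then says that $\sigma^2$ exceeds the largest eigenvalue of the resource covariance, which is the large-$N$ limit of the stability condition in [1].

**Equilibria of large populations.** On a regular landscape, every sufficiently large game has a strict pure Nash equilibrium (Theorem 1; Appendix A). In every pure equilibrium, $Nw_z+O(1)$ players share one position within $O(1/N)$ of each niche $z$.

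Payoffs are of order $N^{-1}$, and the incentives created by rounding are of order $N^{-2}$. At that order the game has a quadratic potential, as a linear Cournot market does [15,16]. An approximate potential gives only approximate equilibria, because the neglected terms decide near-ties. However, once the cluster positions are optimized out, we find that

$$\text{change in potential}=N^2\times\text{gain of the mover}+\kappa+o(1).$$

The constant $\kappa$ is the contribution of the shifting clusters, and (R3) makes it strictly positive (Lemma S3). A maximizer of the potential is therefore protected by a margin that the neglected terms cannot overcome.

**Learning dynamics.** Gradient ascent does not single out these equilibria. With $k\ge2$ occupied niches it has at least order $N^{k-1}$ stable rest points, of which only boundedly many are Nash equilibria (Theorem 1). Random better-reply learning does single them out. Under this rule a random player tries a random position and keeps it if it pays more. For large $N$ on a regular landscape, the process converges almost surely to a pure Nash equilibrium from every starting profile (Theorem 2).

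**Regular landscapes are typical.** At any fixed reach and in any dimension, the regular landscapes contain an open dense set (Theorem 3). On the line, (R2) and (R3) follow from (R1) unless two niches are vacant at once. Almost every finite landscape on the line is then regular at *every* reach, including those at which a new niche appears.

**Three traits and discretized strategies.** Under nearest-player allocation, a landscape with three weights of at least $1/7$ has a pure equilibrium as soon as $N\ge14$ [5]. An arbitrarily narrow Gaussian kernel behaves very differently. For small $\sigma$ and every $N$ between a constant and order $\sigma e^{1/(16\sigma^2)}$, some regular landscape of this kind has no pure equilibrium (Theorem 4). On a grid, such as the 11-point grid used for Q-learning in [1], a single regular landscape can lack pure equilibria for infinitely many $N$ (Theorem 5).

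## 3 Discussion

On a regular landscape, the equilibrium niches of a large population are found by solving one concave maximization problem. The players do not reproduce the resource distribution. They reproduce its maximum-likelihood deconvolution by the influence kernel, and the number of clusters stays bounded as players are added.

The results also separate rest points from Nash equilibria. The symmetric profile at the resource mean is always a rest point of gradient ascent. By Theorem 4, however, the game can have no pure equilibrium at all. The general existence statement in [1, Theorem 1] should therefore be read as a statement about rest points.

Several questions remain. Regularity is sufficient, and we do not know whether it can be dropped. We have not checked it for the empirical landscape in [1]. We give no explicit upper bound on the population required, and no rate for the learning process. Our stability result for gradient ascent is local, so it does not exclude gradient cycles elsewhere in the strategy space.

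## 4 Methods

**Equilibrium and learning.** A profile is a *pure Nash equilibrium* if no player gains by moving to any point of $\mathbb D$. It is *strict* if every move loses. *Gradient ascent* is the flow $\dot x_i=\nabla_{x_i}u_i$. In each step of *random better-reply learning*, a player and a point of $\mathbb D$ are drawn uniformly and independently. The player moves to that point exactly when this strictly raises their payoff. Rules of this kind were studied in [17], and for games with a scalar aggregate in [18].

**The likelihood problem.** We use the following standard facts [12]. A maximizer $\mu$ exists, and all maximizers give the same $p_\mu$ on the support of $B$. A probability measure $\mu$ is a maximizer if and only if

$$\int f_x/p_\mu\,dB\le1\quad\text{for all }x\in\mathbb D, \tag{1}$$

and equality then holds on the support of $\mu$.

Projecting $x$ onto $\mathbb D$ does not decrease $f_x(b)$ for any $b\in\mathbb D$. Each niche $z$ therefore maximizes $D$ on all of $\mathbb R^L$, and $\nabla D(z)=0$. Equivalently, $g_zB$ is a probability measure with mean $z$. Since $B$ is not concentrated on a hyperplane, niches are interior to $\mathbb D$.

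**Zero counting.** Let the $\lambda_l$ be distinct real numbers and the $P_l$ real polynomials of degree less than $m_l$, not all zero. Then $\sum_lP_l(t)e^{\lambda_lt}$ has at most $\sum_l m_l-1$ real zeros, counted with multiplicity [19, Part V]. Our sign-change argument on the line is in the tradition of total positivity [20]. Polyanskiy and Sellke [21] proved generic nondegeneracy of the one-dimensional likelihood problem at a fixed bandwidth, for equally weighted random data under a sample-size condition. Theorem 3(c) lets the weights vary and treats all reaches at once.

## Appendix A Formal Theorem Statements

**Theorem 1 (Equilibria of Large Populations).** Let $B$ be regular at reach $\sigma$, with $k$ occupied niches. There are $c,C,N_0>0$ such that the following hold for every $N\ge N_0$.

(a) The game has a strict pure Nash equilibrium.

(b) In every pure Nash equilibrium the players can be assigned to niches so that those assigned to $z$ share one position within $C/N$ of $z$, and their number $n_z$ satisfies $|n_z-Nw_z|\le C$.

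(c) Up to relabelling there are at most $C$ pure Nash equilibria. Each is locally asymptotically stable under gradient ascent.

(d) Up to relabelling, gradient ascent has at least $cN^{k-1}$ locally asymptotically stable rest points.

**Theorem 2 (Global Convergence).** Let $B$ be regular at reach $\sigma$. For every sufficiently large $N$ and every starting profile, random better-reply learning converges almost surely to a pure Nash equilibrium.

**Theorem 3 (Regularity Is Generic).**

(a) For every $L$ and $\sigma$, the regular landscapes without vacant niches are open and dense among landscapes on $\mathbb D$, in the weak topology.

(b) If $L=1$, (R1) holds and at most one niche is vacant, then $B$ is regular.

(c) Let $L=1$ and $T\ge2$. For Lebesgue-almost every choice of $T$ traits and their weights, the landscape is regular at every $\sigma>0$.

**Theorem 4 (Exponentially Large Populations Can Be Needed).** Let $\mathbb D=[0,1]$. There are $c,\sigma_1,N_1>0$ with the following property. Whenever $\sigma\le\sigma_1$ and $N_1\le N\le c\,\sigma e^{1/(16\sigma^2)}$, some regular landscape on $\{0,\frac12,1\}$, with all weights at least $1/7$, gives an $N$-player game with no pure Nash equilibrium.

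**Theorem 5 (Failure on a Grid).** Let $\mathbb G\subset[0,1]$ be a finite set containing $0,\frac12,1$, and let $\sigma$ be sufficiently small. There is a nonempty open set of regular landscapes on $\{0,\frac12,1\}$ with a dense $G_\delta$ subset on which the following holds. The game with positions restricted to $\mathbb G$ has no pure Nash equilibrium for infinitely many $N$.

## Supplementary Information

### SI 1 Localization

In SI 1–3, $B$ is regular, $N$ is large, and we rescale so that $\sigma=1$. The constants $c,C>0$, and those in $O(\cdot)$, do not depend on $N$. Constants in $O_N(\cdot)$ may. On $\mathbb D\times\mathbb D$, the function $g_x(b)$ is smooth and bounded away from zero. Also $\sum_zw_zg_z=1$.

For a profile $\mathbf x$, put $P=\frac1N\sum_ig_{x_i}$ and $\Phi(\mathbf x)=\int\log P\,dB$. The scaled payoff of player $i$ after moving to $y$ is

$$U_i(y)=Nu_i(y,\mathbf x_{-i})=\int\frac{g_y}{P+(g_y-g_{x_i})/N}\,dB. \tag{2}$$

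Call a profile *blocked* if no move strictly raises both the mover's payoff and $\Phi$. Every pure Nash equilibrium is blocked. An assignment $i\mapsto z(i)$ of players to niches has counts $n=(n_z)$ and *excess* $\nu=n-Nw$.

**Lemma S1.** Assign each player to a nearest niche. Uniformly over blocked profiles, $\max_i|x_i-z(i)|\to0$ and $|\nu|/N\to0$ as $N\to\infty$.

*Proof.* Let $D_{\mathbf x}(y)=\int g_y/P\,dB$. A move from $x_i$ to $y$ changes each of $Nu_i$ and $N\Phi$ by $D_{\mathbf x}(y)-D_{\mathbf x}(x_i)+O(1/N)$. A blocked profile therefore satisfies
$$\max_yD_{\mathbf x}(y)\le\min_iD_{\mathbf x}(x_i)+C/N.$$
The numbers $D_{\mathbf x}(x_i)$ average to $1$. Hence $D_{\mathbf x}\le1+C/N$ everywhere, and $D_{\mathbf x}(x_i)\ge1-C/N$ for every $i$.

The first bound shows that any weak limit of the empirical distributions of blocked profiles satisfies (1), and so equals $\mu$. Thus $D_{\mathbf x}\to D$ uniformly. The second bound now gives $\min_iD(x_i)\to1$. Both claims follow. ∎

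Let $\rho>0$ be small, so that the closed balls of radius $2\rho$ about the niches are disjoint and interior to $\mathbb D$. The *cell* of an assignment with $|\nu|\le\rho N$ is the convex set of profiles with $|x_i-z(i)|\le\rho$ for all $i$. We call $\{|y-z(i)|\le\rho\}$ the *ball* of player $i$. Define

$$F_i(\mathbf x)=N\nabla_{x_i}u_i=\int\nabla g_{x_i}\Big(\frac1P-\frac{g_{x_i}}{NP^2}\Big)dB,$$

and let $J$ be the Jacobian of $F=(F_i)$.

**Lemma S2.** If $\rho$ is small enough, then on every cell:

(i) $\xi^\top J\xi\le-c|\xi|^2$ for all $\xi$;

(ii) every $L\times L$ block of $J-J^\top$ is $O(N^{-2})$;

(iii) $-CI\preceq\nabla^2U_i\preceq-cI$ on the ball of player $i$.

In particular, a cell contains at most one zero of $F$, and any such zero is locally asymptotically stable.

*Proof.* On a cell, $P=1+O(\rho)$. By (2), $\nabla^2U_i=-Q_{z(i)}+O(\rho+1/N)$ on the player's ball. This gives (iii). It also describes the symmetric block $J_{ii}=\nabla^2U_i(x_i)$.

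For $j\ne i$ we have $J_{ij}=-M_{ij}+O(N^{-2})$, where
$$M_{ij}=\frac1N\int\frac{\nabla g_{x_i}\nabla g_{x_j}^\top}{P^2}\,dB .$$
The full matrix $M$ is symmetric and positive semidefinite, and its diagonal blocks are $O(1/N)$. This gives (ii). It also gives $J=-\operatorname{diag}(Q_{z(i)})-M+O(\rho+1/N)$ in operator norm, which proves (i). Uniqueness follows by integrating (i) along segments, and stability follows by linearization. ∎

We fix such a $\rho$ from now on.

### SI 2 Existence and structure of equilibria

For $\nu\in\mathbb R^Z$ and $\eta=(\eta_a)_{a\in Z_+}$ with $\eta_a\in\mathbb R^L$, define

$$s=\sum_{z\in Z}\nu_zg_z+\sum_{a\in Z_+}w_a\,\eta_a\cdot\nabla g_a,$$

$$\Psi(\nu,\eta)=-\tfrac12\|s\|^2-\tfrac12\sum_{z\in Z}\nu_z\|g_z\|^2-\sum_{a\in Z_+}w_a\Big(\tfrac12\eta_a^\top Q_a\eta_a+\eta_a\cdot\langle\nabla g_a,g_a\rangle\Big).$$

By (R1) and (R2), the quadratic part of $\Psi$ is negative definite. So $\Psi^*(\nu)=\max_\eta\Psi(\nu,\eta)$ is also a quadratic polynomial with negative definite quadratic part. The maximizer $\eta(\nu)$ is the unique solution of

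$$Q_a\eta_a+\langle\nabla g_a,\,s+g_a\rangle=0,\qquad a\in Z_+. \tag{3}$$

From now on $s$ is evaluated at $\eta(\nu)$. Put
$$\Gamma_{zz'}(\nu)=-\langle g_{z'}-g_z,\;s+g_{z'}\rangle ,$$
and let $e_z$ denote the coordinate vectors of $\mathbb R^Z$.

**Lemma S3.** For distinct niches $z,z'$ there is a constant $\kappa_{zz'}>0$ such that, for all $\nu$,
$$\Psi^*(\nu+e_{z'}-e_z)-\Psi^*(\nu)=\Gamma_{zz'}(\nu)+\kappa_{zz'}.$$

*Proof.* Let $\delta=g_{z'}-g_z$. With $\eta=\eta(\nu)$ held fixed, replacing $\nu$ by $\nu+e_{z'}-e_z$ changes $\Psi$ by
$$-\langle s,\delta\rangle-\tfrac12\|\delta\|^2-\tfrac12\big(\|g_{z'}\|^2-\|g_z\|^2\big)=\Gamma_{zz'}(\nu).$$
It changes the gradient in $\eta$ from $0$ to $-v$, where $v_a=w_a\langle\nabla g_a,\delta\rangle$. The Hessian of $\Psi$ in $\eta$ is a constant negative definite matrix $-H$. Maximizing again over $\eta$ therefore adds $\kappa_{zz'}=\frac12v^\top H^{-1}v$. By (R3), $v\ne0$. ∎

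**Lemma S4.** There is $\rho_1\in(0,\rho)$ such that every cell with $|\nu|\le\rho_1N$ contains a zero of $F$ in its interior, called its *rest profile*. Put $r=1+|\nu|$. In the rest profile, the players assigned to $z$ share a position $y_z=z+O(r/N)$. If one of them moves to $y\in\mathbb D$, then for any niche $z'$ the gain multiplied by $N^2$ equals

$$\Gamma_{zz'}(\nu)-N\big(1-D(y)\big)+O(r|y-z'|)+O(r^2/N). \tag{4}$$

*Proof.* Consider the following equations in the unknowns $(y_z)_{z\in Z}$, with parameters $\theta\in\mathbb R^Z$ and $t\in\mathbb R$:
$$\int\nabla g_{y_z}\Big(\frac1P-\frac{t\,g_{y_z}}{P^2}\Big)dB=0\quad(z\in Z),\qquad P=\sum_z(w_z+\theta_z)g_{y_z}.$$
They hold at $y_z=z$, $\theta=0$, $t=0$. For $\theta=\nu/N$ and $t=1/N$, they imply that the clustered profile is a zero of $F$.

Substitute $y_z=z+t\eta_z$ and $\theta=t\nu$. The first-order terms give equation (3) for every $z\in Z$. This linear system is invertible in $\eta$. Indeed, the equations for occupied niches determine $\eta(\nu)$, and each remaining equation determines its own $\eta_z$ through $Q_z$. The implicit function theorem now gives a solution that is smooth in $(\theta,t)$, with
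$$y_z=z+\frac{\eta_z}N+O\Big(\frac{r^2}{N^2}\Big),\qquad \eta_z=O(r),\qquad P=1+\frac sN+O\Big(\frac{r^2}{N^2}\Big).$$

For a player assigned to $z$, expanding (2) gives
$$NU_i(y)=ND(y)+W(y)+O(r^2/N),\qquad W(y)=-\langle g_y,\;s+g_y-g_z\rangle .$$
The function $W$ is $O(r)$-Lipschitz, and $W(z')-W(z)=\Gamma_{zz'}(\nu)$. Since $\nabla D(z)=0$, we have $NU_i(y_z)=N+W(z)+O(r^2/N)$. Subtracting proves (4). ∎

Call one cell *higher* than another if its excess has a strictly larger value of $\Psi^*$.

**Lemma S5.** After decreasing $\rho_1$, there is $R$ such that the following hold at every rest profile.

(a) If $R<|\nu|\le\rho_1N$, some strictly profitable move leads into a higher cell.

(b) If $|\nu|\le R$, every move out of the mover's ball either leads into a higher cell or loses at least $c/N^2$.

*Proof.* (a) Since $\sum_z\nu_z=0$, we can write $-\nu=\sum\lambda_{zz'}(e_{z'}-e_z)$. The sum is over pairs with $\nu_z>0>\nu_{z'}$, and the coefficients are nonnegative with total $\frac12\sum_z|\nu_z|$. We also have
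$$-\nu\cdot\nabla\Psi^*(\nu)\ge c|\nu|^2-C|\nu|.$$
For one of these pairs, the step $e_{z'}-e_z$ therefore raises $\Psi^*$ by at least $c|\nu|-C$. By Lemma S3, $\Gamma_{zz'}(\nu)$ obeys a bound of the same form.

Since $\nu_z>0$, some player is assigned to $z$. Let that player move to $y=z'$. When $1\le|\nu|\le\rho_1N$, the error in (4) is at most $C\rho_1|\nu|$. For small $\rho_1$ and large $R$, the move is strictly profitable and leads into a higher cell.

(b) Here $r$ is bounded. Let $z'$ be a niche nearest to the new position $y$. By (R1) and compactness, $1-D(y)\ge c|y-z'|^2$. Completing the square in (4) bounds the scaled gain by
$$\Gamma_{zz'}(\nu)-\tfrac c2N|y-z'|^2+C/N.$$
If $|y-z'|>\rho$, this is at most $-1$ for large $N$. Otherwise $z'\ne z$, and the new profile lies in a cell with excess $\nu+e_{z'}-e_z$. If that cell is not higher, Lemma S3 gives $\Gamma_{zz'}(\nu)\le-\kappa_{zz'}$. The scaled gain is then at most $-\kappa_{zz'}/2$. ∎

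**Proof of Theorem 1.** Choose nonnegative integer counts $n$, summing to $N$, that maximize $\Psi^*(n-Nw)$. Rounding $Nw$ gives a candidate with bounded excess. Since $\Psi^*(\nu)\to-\infty$ as $|\nu|\to\infty$, the maximizer also has bounded excess.

No cell is higher than a cell with these counts, so Lemma S5(a) gives $|\nu|\le R$. By Lemma S5(b), every move out of a ball from the rest profile loses. By Lemma S2(iii), every move within a ball loses. This proves (a).

By Lemma S1, any pure Nash equilibrium lies in a cell with $|\nu|\le\rho_1N$. Its positions are interior to $\mathbb D$, so it is a zero of $F$. By Lemma S2 it is the rest profile of that cell, and Lemma S5(a) forces $|\nu|\le R$. Parts (b) and (c) follow from Lemmas S4 and S2.

For (d), there are at least $cN^{k-1}$ count vectors supported on $Z_+$ with $|\nu|\le\rho_1N$. Each has a stable rest profile. ∎

### SI 3 Convergence of better-reply learning

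Fix a large $N$. Let $\Pi(\mathbf x)$ be the probability that the process started at $\mathbf x$ converges. Call $\mathbf x$ *good* if $\Pi$ is bounded away from zero on a neighborhood of $\mathbf x$. Good profiles form an open set, and $\Pi$ is bounded away from zero on any compact set of them. We will use the following observation repeatedly.

**(G)** *If a strictly profitable move takes $\mathbf x$ to a good profile, then $\mathbf x$ is good.*

Indeed, by continuity all nearby moves from all nearby profiles are profitable and land near the good profile. Such a move is proposed with probability bounded away from zero.

Define the *confined* process in a cell by rejecting every proposal outside the mover's ball.

**Lemma S6.** Let $\mathbf x^*$ be a rest profile and $\mathcal U$ a neighborhood of it. From every start sufficiently close to $\mathbf x^*$, with probability at least $1/2$ the confined process stays in $\mathcal U$ and converges to $\mathbf x^*$.

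*Proof.* Write $J(\mathbf x^*)=-A+K$, with $A$ symmetric and $K$ antisymmetric. By Lemma S2(i), $A$ is positive definite. Put $\xi=\mathbf x-\mathbf x^*$ and $V=\frac12\xi^\top A\xi$, and take $\xi$ small. We have $c|\xi|\le|F(\mathbf x)|=O_N(|\xi|)$.

For a displacement $d$ of player $i$, let $G_i(d)=U_i(x_i+d)-U_i(x_i)$. By Lemma S2(iii),
$$d\cdot F_i-\tfrac C2|d|^2\le G_i(d)\le d\cdot F_i-\tfrac c2|d|^2.$$
Accepted displacements therefore satisfy $|d|\le C|F_i|$. The integral of $G_i$ over the accepted displacements is at least $c|F_i|^{q}$, where $q=L+2$.

By Taylor expansion, an accepted move changes $V$ by
$$-G_i(d)+d\cdot(K\xi)_i+O_N(|\xi|^3).$$
Put $\|F\|_q=(\sum_i|F_i|^q)^{1/q}$. Lemma S2(ii) gives
$$|(K\xi)_i|\le CN^{-3/2}|\xi|\le CN^{-3/2}|F|\le CN^{-1}\|F\|_q .$$
Hölder's inequality gives $\sum_i|F_i|^{q-1}\le N^{1/q}\|F\|_q^{q-1}$. Integrate over accepted displacements and sum over players. The expected change of $V$ in one step is then at most
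$$\frac{-c+CN^{1/q-1}+O_N(|\xi|)}{N\operatorname{vol}(\mathbb D)}\,\|F\|_q^q .$$
For large $N$ and small $\varepsilon$, this is at most $-c_N|\xi|^q$ on the set $\{V<\varepsilon\}\subset\mathcal U$, for some $c_N>0$.

So $V$, stopped when the process leaves this set, is a nonnegative supermartingale. From a start with $V<\varepsilon/2$, the process never leaves with probability at least $1/2$. The sum of $|\xi|^q$ over the steps before leaving has finite expectation. Hence $\xi\to0$ almost surely on the event that the process never leaves. ∎

**Proof of Theorem 2.** Call an assignment and its cell *admissible* if $\Psi^*(\nu)\ge-\rho_2N^2$. Choose $\rho_2>0$ so small that this implies $|\nu|\le\rho_1N$. By Lemma S1, every blocked profile lies in an admissible cell. Any cell higher than an admissible cell is admissible.

We show that all profiles in admissible cells are good, by downward induction on the finitely many values of $\Psi^*$. Fix an admissible cell, and suppose that the claim holds for all higher cells.

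*Step 1: the rest profile $\mathbf x^*$ is good.* If $|\nu|>R$, this follows from Lemma S5(a) and (G).

Suppose that $|\nu|\le R$. By Lemma S5(b) and uniform continuity, $\mathbf x^*$ has a neighborhood $\mathcal U$ from which every profitable move either stays in the cell or enters a higher cell. Run the true and confined processes with the same proposals, starting close to $\mathbf x^*$. By Lemma S6, with probability at least $1/2$ the true process either converges or enters a higher cell. The union of the higher cells is a compact set of good profiles. The strong Markov property therefore shows that $\mathbf x^*$ is good.

*Step 2: the whole cell is good.* Otherwise, choose a profile $\mathbf x$ in the cell that is not good and is nearest to $\mathbf x^*$. By Lemma S2(i),
$$\sum_i(x_i^*-x_i)\cdot F_i(\mathbf x)\ge c|\mathbf x-\mathbf x^*|^2>0.$$
So some player $i$ strictly gains from a small step toward $x_i^*$. The resulting profile is in the cell and nearer to $\mathbf x^*$, so it is good. This contradicts (G) and completes the induction.

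*Step 3: every profile is good.* Otherwise, choose a profile that maximizes $\Phi$ over the compact set of profiles that are not good. By (G) it is blocked. It therefore lies in an admissible cell and is good, a contradiction.

By compactness, $\inf\Pi>0$. By Lévy's zero–one law, $\Pi$ evaluated along the process tends almost surely to the indicator of convergence. That indicator must therefore equal $1$.

It remains to identify the limit. Every profile that is not a Nash equilibrium has a neighborhood from which, for some $\varepsilon>0$, a step of length at least $\varepsilon$ occurs with probability at least $\varepsilon$. Almost surely the process does not converge to a point of that neighborhood. Countably many such neighborhoods cover all non-equilibrium profiles, so the limit is almost surely a Nash equilibrium. ∎

### SI 4 Regular landscapes

**Proof of Theorem 3(a).** Take $\sigma=1$.

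*Openness.* Let $B$ be regular without vacant niches. Its weights and niches form a critical point of
$$\Lambda(w,z)=\int\log\Big(\sum_aw_af_{z_a}\Big)dB-\sum_aw_a .$$
The Hessian there is the quadratic form
$$-\Big\|\sum_a(\dot w_ag_{z_a}+w_a\dot z_a\cdot\nabla g_{z_a})\Big\|^2-\sum_aw_a\dot z_a^\top Q_{z_a}\dot z_a,$$
which is negative definite by (R1) and (R2).

A small weak perturbation of $B$ changes $\Lambda$ little in $C^2$ near this point, so a nearby critical point persists. The corresponding function $\hat D$ is $C^2$-close to $D$. It has value $1$ and zero gradient at the perturbed points, so it is less than $1$ elsewhere and satisfies (R1). The perturbed weights sum to $\sum_a\hat w_a\hat D(\hat z_a)=1$, and by (1) they define a maximizer. Conditions (R2) and (R3) persist by continuity.

*Density.* By mixing $B$ with a little of the uniform distribution, we may assume that $B$ dominates a positive multiple of Lebesgue measure on $\mathbb D$. Approximate a maximizer $\mu$ by a measure with positive weights on a finite set $\hat Z\subset\operatorname{supp}\mu$.

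Let $\mathcal S$ be the space of functions $\varphi(x)=\int_{\mathbb D}f_x(b)\psi(b)\,db$ with $\psi$ bounded. Take $\psi$ to be a derivative of a mollifier at an interior point $b_0$. This shows that the $C^2(\mathbb D)$ closure of $\mathcal S$ contains every polynomial multiple of $f_x(b_0)$. In particular it contains
$$\varphi_0(x)=f_x(b_0)\prod_{z\in\hat Z}|x-z|^2.$$
Finitely many continuous linear conditions satisfied by $\varphi_0$ can be imposed exactly on its approximants. So some $\varphi\in\mathcal S$ vanishes on $\hat Z$ with zero gradient and positive definite Hessian, and is positive elsewhere on $\mathbb D$.

For small $t>0$, the measure $\hat\pi=B/p-t\psi\,db$ is positive with full support. The function $\hat D(x)=\int f_x\,d\hat\pi=D(x)-t\varphi(x)$ has maximum $1$. This maximum is attained exactly on $\hat Z$, with negative definite Hessians.

For any positive probability weights $w$ on $\hat Z$, put $p_w=\sum_zw_zf_z$. Then $\hat B=p_w\hat\pi$ is a probability measure, and by (1) it has maximizer $w$ and niche set $\hat Z$. It satisfies (R1), and it satisfies (R2) because its support has interior. It is close to $B$ when $t$ is small and $w$ is close to $\mu$.

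Finally, fix $a\in\hat Z$. For $z\ne z'$, the vector in (R3) is
$$\int(f_z-f_{z'})\,(b-a)\,\frac{f_a}{p_w}\,d\hat\pi .$$
It is real-analytic in $w$. As $w$ concentrates on $a$, it tends to $(z-a)-(z'-a)\ne0$. So (R3) holds for a dense set of weights $w$. ∎

**Proof of Theorem 3(b).** On the line $D$ is analytic and nonconstant, so there are finitely many niches $z_l$. Let $m_l\ge2$ be the order, necessarily even, to which $1-D$ vanishes at $z_l$.

Suppose that $B$ has exactly $T$ support points. By zero counting, $D'$ has at most $2T-1$ zeros. It has a zero of order $m_l-1$ at each niche, and another zero between consecutive niches. Hence
$$\sum_lm_l\le2T. \tag{5}$$
So the support of $B$, finite or not, has at least $|Z|$ points. Zero counting then gives (R2).

Suppose that (R3) fails for $z\ne z'$. Put $\delta=g_z-g_{z'}$, regarded as a function on $\mathbb R$, and put $\lambda_a=\langle\delta,g_a\rangle$ for $a\in Z_+$. The vector $\nabla g_a$ is a constant multiple of $(b-a)g_a$, and $g_aB$ is a probability measure with mean $a$. Therefore
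$$\int(\delta-\lambda_a)\,\ell\,g_a\,dB=0\quad\text{for every affine function }\ell. \tag{6}$$
If $\delta-\lambda_a$ had at most one real zero, some $\ell$ would make the integrand positive away from that zero. This is impossible because $B$ is not a point mass. So $\delta-\lambda_a$ has at least two zeros. Since $\delta$ has only one, $\lambda_a\ne0$.

Suppose that $\lambda_a>0$. Then $\delta-\lambda_a$ has the sign of
$$1-\frac{f_{z'}}{f_z}-\lambda_a\sum_{a'\in Z_+}w_{a'}\frac{f_{a'}}{f_z}.$$
Each ratio is an exponential function of $b$, so this function is strictly concave. It therefore has exactly two zeros, is positive between them, and is negative outside. In particular it is not monotone. Hence $z$ lies strictly between two points of $Z_+\cup\{z'\}$.

Let $a'\ne a$ be another occupied niche. Choose $\ell$ to agree with the strictly convex function $f_{a'}/f_a$ at the two zeros. Away from those zeros,
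$$(\delta-\lambda_a)\big(f_{a'}/f_a-\ell\big)<0.$$
The measure $B$ is not carried by the two zeros, because $\int\delta\,dB=0\ne\lambda_a$. Integrating against $g_aB$ and using (6) gives $\lambda_{a'}<\lambda_a$. So at most one $\lambda_a$ is positive.

Exchanging $z$ and $z'$ shows that at most one $\lambda_a$ is negative. It also shows that if one is negative, then $z'$ lies strictly between two points of $Z_+\cup\{z\}$. Both signs occur, since $\sum_aw_a\lambda_a=\int\delta\,dB=0$. Thus $|Z_+|=2$, and neither $z$ nor $z'$ is the least or greatest point of $Z_+\cup\{z,z'\}$. Both are therefore vacant, contrary to the hypothesis. ∎

**Proof of Theorem 3(c).** Landscapes with $T$ distinct traits $b_j$ and positive weights $B_j$ form a manifold of dimension $2T-1$. Put $\pi_j=B_j/p(b_j)$, so that $D(x)=\sum_j\pi_jf_x(b_j)$.

Fix the number $|Z|$ of niches, their orders $m_l$ subject to (5), and which $k$ of them are occupied. There are finitely many such choices. The $1+2T+|Z|$ variables $(\sigma,b,\pi,z)$ satisfy the $\sum_lm_l$ equations
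$$\partial_x^h(D-1)(z_l)=0,\qquad 0\le h<m_l .$$
These equations have independent differentials. To see this, restrict a linear dependence to the variables $\pi$ and $b$. It gives a function
$$\chi(b)=\sum_{l,h}c_{lh}\,\partial_x^hf_x(b)\big|_{x=z_l}$$
with a double zero at each of the $T$ traits. By (5) and zero counting, every $c_{lh}$ vanishes.

The solutions therefore form a manifold. Including the $k-1$ free mixture weights gives dimension
$$2T-(|Z|-k)-\sum_l(m_l-2).$$
The landscape is recovered by the smooth map $B_j=\pi_j\sum_lw_{z_l}f_{z_l}(b_j)$. If (R1) fails, or if at least two niches are vacant, the dimension is at most $2T-2$, and the image is a null set. Since $\sigma$ was one of the variables, part (b) applies at every reach outside a finite union of null sets. ∎

### SI 5 Three-trait landscapes

Let $(b_1,b_2,b_3)=(0,\frac12,1)$ and $\epsilon=e^{-1/(8\sigma^2)}$. The symmetric matrix $E_{jl}=f_{b_j}(b_l)$ has unit diagonal, $E_{12}=E_{23}=\epsilon$ and $E_{13}=\epsilon^4$. In this section constants are absolute. We write $o(1)$ for a quantity that is small when $\sigma$ is small and $N$ is large, with no relation required between them.

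Every $x$ is at distance at least $1/4$ from two of the traits. So
$$\sum_df_x(b_d)\le\max_df_x(b_d)+2\epsilon^{1/4}. \tag{7}$$

**Lemma S7.** For small $\sigma$, every landscape on these traits with all weights at least $1/7$ is regular.

*Proof.* The bound $D(b_d)\le1$ gives $p(b_d)\ge B_d$. By (7), $\sum_dp(b_d)\le1+2\epsilon^{1/4}$. So $D(x)=\sum_d\pi_df_x(b_d)$, with each $\pi_d\le1$ tending to $1$ as $\sigma\to0$. By (7), every niche is then within $\sigma/2$ of a trait.

On these three intervals $D''<0$, so each contains at most one niche. Each must contain an occupied niche, because $p(b_d)\ge1/7$. Theorem 3(b) applies. ∎

Let $\mathcal W$ be the open set of probability vectors whose coordinates are within $1/100$ of $(\frac12,\frac13,\frac16)$. Choose an integer vector $m$ with sum $N+1$ and $m/(N+1)\in\mathcal W$. This is possible for all large $N$. Define
$$\gamma=\frac\epsilon3\big(m_3^{-2}-m_1^{-2}\big),\qquad t_j=1+\epsilon m_j^{-2}-j\gamma,\qquad\pi=E^{-1}t,\qquad B_d=\pi_d(Em)_d. \tag{8}$$
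Then $c\epsilon/N^2\le\gamma\le C\epsilon/N^2$, $\pi_d=1+O(\epsilon)$ and $B_d=m_d(1+O(\epsilon))$. We leave $B$ unnormalized, which does not affect equilibria. Its normalized weights exceed $1/7$.

Suppose that all players sit at the traits, with counts $n=m+h$. A player at $b_j$ then receives
$$v_j(n)=\sum_d\frac{E_{jd}B_d}{(En)_d}=t_j-\sum_dE_{jd}\,\pi_d\,\frac{(Eh)_d}{(En)_d}. \tag{9}$$

**Lemma S8.** Let $\sigma$ be small and $N$ large. If $n$ has sum $N$ and $n\ge m/2$, some player gains at least $\gamma/2$ by moving to another trait.

*Proof.* Since $\sum_dh_d=-1$, either $h=-e_j$ for some $j$, or some coordinate of $h$ is positive.

Suppose that $h=-e_j$. Take $(j,l)$ to be $(1,2)$, $(2,3)$ or $(3,1)$. By (9), a move from $b_l$ to $b_j$ gains
$$v_j(m-e_l)-v_l(m-e_j)=t_j-t_l+\sum_d\frac{\pi_dE_{jd}E_{ld}(E_{ld}-E_{jd})}{\big((Em)_d-E_{ld}\big)\big((Em)_d-E_{jd}\big)} .$$
For $(1,2)$ and $(2,3)$, the sum equals $\epsilon(m_l^{-2}-m_j^{-2})+o(1)\gamma$, while $t_j-t_l=\epsilon(m_j^{-2}-m_l^{-2})+\gamma$. For $(3,1)$, the term with $d=2$ vanishes and the other terms are $O(\epsilon^4/N^2)$, while $t_3-t_1=\gamma$. In all three cases the gain is $(1+o(1))\gamma$.

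Now suppose that $h_l=\max_dh_d\ge1$. Choose $j$ with $h_j\le-1$, and note that $|h_d|\le3h_l$ for all $d$. Since $cN\le(En)_d\le N$, equation (9) gives
$$v_l(n)\le t_l-\frac{h_l}{2N}+\frac{C\epsilon h_l}N,\qquad v_j(n+e_j-e_l)\ge t_j-\frac{C\epsilon h_l}N .$$
Moving from $b_l$ to $b_j$ therefore gains at least $1/(4N)$, which exceeds $\gamma/2$. ∎

**Lemma S9.** Let positions range over $[0,1]$, or over a subset containing the three traits. In any pure Nash equilibrium for the landscape (8), each player has $f_{x_i}(b_j)=1-o(1)$ at the nearest trait $b_j$. Moreover, both $S_d=\sum_if_{x_i}(b_d)$ and the number of players nearest to $b_d$ equal $(1+o(1))m_d$.

*Proof.* Any player can secure at least $B_d/(S_d+1)$ by moving to $b_d$. The poorest player receives at most $\sum_dB_d/N=1+o(1)$. Hence $S_d\ge(1-o(1))m_d$. By (7), $\sum_dS_d\le(1+o(1))N$, so $S_d=(1+o(1))m_d$.

Every payoff is therefore at least $1-o(1)$. It also equals $(1+o(1))\sum_df_{x_i}(b_d)$. The remaining claims follow from (7). ∎

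**Proof of Theorem 4.** Use the landscape (8), which is regular by Lemma S7. Suppose that $\mathbf x$ is a pure Nash equilibrium. No player is at an endpoint, because the payoff gradient points strictly inward there.

Let $G_{id}=f_{x_i}(b_d)/S_d$. The first-order condition is
$$\sum_dB_d\,G_{id}(1-G_{id})\,(b_d-x_i)=0 .$$
By Lemma S9, the coefficient of $b_d-x_i$ is $(1+o(1))f_{x_i}(b_d)$. If $b_j$ is the nearest trait, it follows that
$$|x_i-b_j|\le C\max_{d\ne j}f_{x_i}(b_d)\le C\epsilon^{1/4}.$$
For $d\ne j$ this gives $f_{x_i}(b_d)=E_{jd}\exp\big(O(\epsilon^{1/4}/\sigma^2)\big)\le2\epsilon$. Substituting back gives $|x_i-b_j|\le C\epsilon$. Hence
$$f_{x_i}(b_d)=E_{jd}+O(\epsilon^2/\sigma^2)\quad\text{for all }d .$$
So payoffs at $\mathbf x$, and payoffs after one player moves to a trait, differ from the values (9) by $O(\epsilon^2/\sigma^2)$.

By Lemmas S8 and S9, some player gains at least $c\epsilon/N^2-C\epsilon^2/\sigma^2$. This is positive when $N$ is at most a small constant times $\sigma\epsilon^{-1/2}=\sigma e^{1/(16\sigma^2)}$, a contradiction. ∎

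**Proof of Theorem 5.** Fix a small $\sigma$ for which $f_x(b_j)\le1/2$ at every grid point $x\ne b_j$. For large $N$, Lemma S9 shows that in any grid equilibrium for the landscape (8), every player sits exactly at a trait. Lemma S8 then shows that no such equilibrium exists.

Define $\mathcal T(w)_d=(E^{-1}\mathbf 1)_d\,(Ew)_d$. This linear map is invertible, preserves total mass, and differs from the identity by $O(\epsilon)$. So $\mathcal T(\mathcal W)$ is a nonempty open set of landscapes, all regular by Lemma S7. After normalization, the landscape (8) differs from $\mathcal T(m/(N+1))$ by $O(N^{-2})$.

For every $N'$, the landscapes with no pure grid equilibrium for some $N\ge N'$ are therefore dense in $\mathcal T(\mathcal W)$. They also form an open set, because nonexistence in a finite game is expressed by finitely many strict inequalities. By Baire's theorem, the intersection of these sets over all $N'$ is a dense $G_\delta$ subset of $\mathcal T(\mathcal W)$. ∎
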